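# Sign-OPT Revisited: A Short Convergence Proof for a Hard-label Adversarial Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of Sign-OPT (Cheng et al., 2020), a hard-label attack that minimizes a smooth function of $d$ variables using $Q$ signs of function differences in each of $T$ iterations. Its main theorem bounds the expected gradient norm by $O(\sqrt{d/T}+d/\sqrt Q)$, assuming bounded gradients and unimodal symmetric noise. The original proof, like later proofs for related methods, analyzes the event that a sign is wrong. We replace this analysis by two applications of the triangle inequality, after which one descent step and one expectation finish the proof. The resulting bound is $O(\sqrt{d/T})$ for every $Q\ge1$, and it needs neither bounded gradients nor a noise assumption. Separately, we show that the original noise assumption can hold only at nearly stationary points.

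## 1 Introduction

In a hard-label attack, the attacker looks for a small misclassifying perturbation while seeing only predicted labels. Cheng et al. (2019) expressed this task as the minimization of $g(\theta)$, the distance to the decision boundary along a direction $\theta$. Evaluating $g$ takes many queries. Once $g(\theta)$ is known, however, one query decides whether a nearby direction is better. Sign-OPT (Cheng et al., 2020) builds its update from $Q$ such answers.

Theorem 3.1 of that paper, which we call the *original theorem*, assumes that $g$ is $L$-smooth, that its gradient is bounded along the iterates, and that the gradient noise is unimodal and symmetric. For learning rate $\eta_t=O(1/(Q\sqrt{dT}))$ and probing radius $\epsilon=O(1/(dT))$, it concludes that a randomly selected iterate $\theta_R$ satisfies

$$
\mathbb E\|\nabla g(\theta_R)\|=O\Big(\frac{\sqrt d}{\sqrt T}+\frac d{\sqrt Q}\Big).\tag{1}
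$$

Its proof uses a smoothed objective, a variance bound, a tail bound for unimodal variables and a coordinatewise majority vote.

In this paper, we use the fact that a query can give the wrong sign of a directional derivative only when that derivative is small. The loss from a wrong answer can therefore be bounded deterministically, and its probability is never needed. We make the following contributions:

- **A simpler proof.** The argument consists of three inequalities, (5), (7) and (8). The first two are deterministic. The third uses only $\mathbb E\|u\|^2$ and $\mathbb E|\langle v,u\rangle|$ for a random direction $u$.
- **A stronger statement.** The term $d/\sqrt Q$ disappears, along with two of the three assumptions. The directions may be Gaussian or uniform, and may be dependent within a batch.
- **An explanation of the noise assumption.** We show that it forces $\|\nabla g\|=O(L\epsilon d^{3/2})$. This supplementary result gives (1) under the other conventions that the original wording permits, apart from a one-dimensional case where (1) is false.

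## 2 Related Work

**Sign-based gradient methods.** The original proof adapts the analyses of signSGD (Bernstein et al., 2018) and ZO-signSGD (Liu et al., 2019). The scalar inequality that we use instead, $a\,\mathrm{sign}(b)\ge|a|-2|a-b|$, is standard. It is implicit in the Markov-inequality step of Bernstein et al. (2018), and Cutkosky & Mehta (2020) use a vector analogue for normalized SGD. We apply it to each queried direction, with the Taylor remainder as the error. Telescoping a descent inequality and returning a random iterate follows Ghadimi & Lan (2013).

**Optimization from comparisons.** The rate $\sqrt{d/T}$ is known for several relatives of Sign-OPT, and we do not claim it as new. Bergou et al. (2020) obtain it for the stochastic three points method, and we borrow their measure of progress, $\mathbb E|\langle\nabla g,u\rangle|$. Their short proof relies on moving to the best of the compared points. Chayti et al. (2025) allow inexact comparisons in this type of method and charge the comparison error to the descent inequality. Sign-OPT differs in that it combines many answers and moves to a point that was never compared.

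The closest analyses concern estimators of the form "sign times direction". They are due to Tang et al. (2024), Zhang & Ying (2025) and Ren et al. (2026), the last building on Saha et al. (2021). In particular, the update of Zhang & Ying (2025) is a noisy version of Sign-OPT with $Q=1$. We compare these proofs with ours in Section A.1.

## 3 Proposed Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm. As in the original analysis, $g$ is treated as a general objective.

**Assumption 1.** The function $g:\mathbb R^d\to\mathbb R$ is bounded below and has an $L$-Lipschitz gradient.

The lower bound is also used in the original proof, and it is automatic for the attack objective, which is a distance. Integrating the gradient along a segment gives

$$
|g(\theta+w)-g(\theta)-\langle\nabla g(\theta),w\rangle|\le\tfrac L2\|w\|^2.\tag{2}
$$

Write $D_\theta(u)=(g(\theta+\epsilon u)-g(\theta))/\epsilon$. From a fixed starting point $\theta_1$, Sign-OPT with the estimator in Eq. (4) of Cheng et al. (2020) performs the update

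$$
\theta_{t+1}=\theta_t-\eta_t\sum_{q=1}^Q s_{t,q}u_{t,q},\qquad s_{t,q}=\mathrm{sign}\,D_{\theta_t}(u_{t,q}).\tag{3}
$$

Any convention $\mathrm{sign}(0)\in[-1,1]$ is allowed. We put $h_t=Q\eta_t$, which is the learning rate when the sum is written as an average.

Each batch of directions is independent of the past. Each direction is standard Gaussian, or uniform with the same covariance: on the sphere of radius $\sqrt d$ or on the cube $[-\sqrt3,\sqrt3]^d$. The convergence proof needs only

$$
\mathbb E\|u\|^2=d,\qquad \mathbb E|\langle v,u\rangle|\ge\|v\|/\sqrt3\quad\text{for all }v.\tag{4}
$$

For Gaussian directions this is immediate, since $\mathbb E|\langle v,u\rangle|=\sqrt{2/\pi}\,\|v\|$. Lemma 1 checks the uniform cases.

### 3.1 A single query inequality

Fix any $\theta$ and $u$. Let $v=\nabla g(\theta)$, $D=D_\theta(u)$ and $s=\mathrm{sign}\,D$. By (2), $D$ and $\langle v,u\rangle$ differ by at most $\frac{L\epsilon}2\|u\|^2$. Since $|s|\le1$ and $sD=|D|$,

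$$
s\langle v,u\rangle\ \ge\ |D|-\tfrac{L\epsilon}2\|u\|^2\ \ge\ |\langle v,u\rangle|-L\epsilon\|u\|^2.\tag{5}
$$

Thus every answer, right or wrong, is worth as much as the true sign of the directional derivative, up to $L\epsilon\|u\|^2$.

### 3.2 Convergence of Sign-OPT attack

Let $\Delta=g(\theta_1)-\inf g$. As in the original proof, the index $R\in\{1,\dots,T\}$ is drawn independently of the run, with $\mathbb P(R=t)$ proportional to $\eta_t$.

**Theorem 3.1.** *Under Assumption 1, for all $Q,T\ge1$, all $\epsilon>0$ and all deterministic $\eta_t>0$, the iterates (3) satisfy*

$$
\mathbb E\|\nabla g(\theta_R)\|\le\sqrt3\left(\frac{\Delta+\frac{Ld}2\sum_{t=1}^Th_t^2}{\sum_{t=1}^Th_t}+Ld\epsilon\right).\tag{6}
$$

*In particular, if $\eta_t=\Theta(1/(Q\sqrt{dT}))$ and $\epsilon=O(1/\sqrt{dT})$, then $\mathbb E\|\nabla g(\theta_R)\|=O(\sqrt{d/T})$, and so (1) holds.*

Section A.2 gives the proof. With the original parameters $\eta_t=1/(Q\sqrt{dT})$ and $\epsilon=1/(dT)$, the bound reads

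$$
\mathbb E\|\nabla g(\theta_R)\|\le\sqrt3\left(\Big(\Delta+\frac L2\Big)\sqrt{\frac dT}+\frac LT\right).
$$

### 3.3 Other readings of the original theorem

Theorem 3.1 takes the learning rate to have the stated order and applies it to the summed estimator. The original wording allows other readings. Its Algorithm 1 divides the sum by $Q$, the symbol $O(\cdot)$ permits arbitrarily small learning rates, and uniform directions might have unit length. Each of these shortens the steps, possibly so much that the iterates hardly move.

Under the original hypotheses, (1) holds even then, because the noise assumption is very restrictive. As used in Lemma 2 of Cheng et al. (2020), that assumption is the following condition at each iterate $\theta=\theta_t$.

**Assumption 2.** Every coordinate of $D_\theta(u)u-\mathbb E_u[D_\theta(u)u]$ has a unimodal distribution that is symmetric about zero.

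**Theorem 3.2.** *Let $u$ have one of the three laws above, with $d\ge2$ in the case of the sphere. If Assumption 1 holds and Assumption 2 holds at $\theta$, then*

$$
\|\nabla g(\theta)\|\le 2625\,L\epsilon d^{3/2}.
$$

Section A.3 gives the proof. For $\epsilon=O(1/(dT))$, every iterate then has gradient norm $O(\sqrt d/T)$. This implies (1) for every learning rate, either normalization and any choice of iterate. Shorter directions $cu$ with $0<c\le1$ are covered as well, since they multiply the noise by $c^2$ and replace $\epsilon$ by $c\epsilon$.

The excluded case, $d=1$ with $u=\pm1$, is a real exception. Let $g(\theta)=\theta^2/2$ for $|\theta|\le1$ and $g(\theta)=|\theta|-1/2$ otherwise. Run the *averaged* update with $\theta_1=3$, $Q=T$, $\epsilon=1/T$ and learning rate $1/(Q\sqrt T)$. Then $\theta_t=3-(t-1)T^{-3/2}\ge2$ for $t\le T$. The noise is identically zero and $|g'|\le 1$, so all the original hypotheses hold. Yet $g'(\theta_t)=1$, whereas (1) would give $O(T^{-1/2})$. This is why we read the factor $1/Q$ in the learning rate as the normalization of the sum (3).

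## 4 Conclusion

We proved the convergence theorem for Sign-OPT from a deterministic bound on the loss in a single query. The proof gives the rate $O(\sqrt{d/T})$ for any number of queries per iteration and any smooth objective that is bounded below. Removing the noise assumption matters, since that assumption already forces the iterates to be nearly stationary.

## References

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, and M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610, 2025.

M. Cheng, T. Le, P.-Y. Chen, J. Yi, H. Zhang, and C.-J. Hsieh. Query-efficient hard-label black-box attack: An optimization-based approach. *ICLR*, 2019.

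M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu, and C.-J. Hsieh. Sign-OPT: A query-efficient hard-label adversarial attack. *ICLR*, 2020. arXiv:1909.10773.

C. C. Craig. On the frequency function of $xy$. *Annals of Mathematical Statistics*, 7(1):1–15, 1936.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

S. Liu, P.-Y. Chen, X. Chen, and M. Hong. signSGD via zeroth-order oracle. *ICLR*, 2019.

Y. Ren, A. Roy, and S. Ma. Riemannian dueling optimization. arXiv:2603.00023, 2026.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. *ICML*, 2021.

Z. Tang, D. Rybin, and T.-H. Chang. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. *ICLR*, 2024. arXiv:2303.03751.

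Q. Zhang and L. Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.

## A Appendix

### A.1 Comparison with earlier proofs

All the proofs below, including ours, end by summing a descent inequality. They differ in the work needed to show that the observed signs give descent.

| Analysis | Estimator | Treatment of the signs |
|---|---|---|
| Cheng et al. (2020) | Sign-OPT | Smoothing, a variance bound, a unimodal tail bound, a majority-vote bound, and two lemmas to undo the smoothing |
| Tang et al. (2024) | Ranks Gaussian perturbations | A decomposition of the sample space into regions, and a Gaussian integral over a ball estimated through the $\chi^2$ law |
| Zhang & Ying (2025) | One Gaussian direction, noisy answers | A separation into events according to the alignment of the direction with the gradient |
| Ren et al. (2026) | Two-sided comparison on a manifold | A bound on the probability of a wrong sign, a formula for the mean of the ideal estimator, and a bias bound |
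| This paper | Sign-OPT, any $Q$ | Inequality (5) |

The three later papers also treat rankings, noise or manifolds, which we do not consider. For Sign-OPT, (5) removes the need for a case distinction, a probability estimate, or a computation of the estimator's mean or variance.

### A.2 Proof

For Gaussian directions, the proof of Theorem 3.1 does not need the following lemma.

**Lemma 1.** *Each of the three laws satisfies $\mathbb E\langle v,u\rangle^{2k}\le(2k-1)!!\,\|v\|^{2k}$ for all integers $k\ge1$, and satisfies (4).*

**Proof of Lemma 1.** The Gaussian law gives equality. A standard Gaussian vector can be written as $\rho u$, with $u$ uniform on the sphere of radius $\sqrt d$ and $\rho$ independent of $u$. Here $\mathbb E\rho^{2k}\ge(\mathbb E\rho^2)^k=1$, which gives the bound for the sphere. For the cube, expand the power. Monomials with an odd exponent have mean zero. The others are dominated by their Gaussian counterparts, because $\mathbb Eu_1^{2j}=3^j/(2j+1)\le(2j-1)!!$.

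All three laws have identity covariance, so $\mathbb E\|u\|^2=d$. For $a=\langle v,u\rangle$, Hölder's inequality gives $\|v\|^2=\mathbb Ea^2\le(\mathbb E|a|)^{2/3}(3\|v\|^4)^{1/3}$, which is the rest of (4). ∎

**Proof of Theorem 3.1.** Let $v_t=\nabla g(\theta_t)$. Apply (2) to the step (3). Bound the linear term by (5), and the quadratic term by $\|\sum_qs_{t,q}u_{t,q}\|^2\le Q\sum_q\|u_{t,q}\|^2$. For every realization of the directions, this gives

$$
g(\theta_{t+1})\le g(\theta_t)-\eta_t\sum_{q=1}^Q|\langle v_t,u_{t,q}\rangle|+L\eta_t\Big(\epsilon+\frac{h_t}2\Big)\sum_{q=1}^Q\|u_{t,q}\|^2.\tag{7}
$$

All terms are integrable, since the iterates have finite second moments and $g$ grows at most quadratically. Each $u_{t,q}$ is independent of $v_t$, so taking expectations and using (4) yields

$$
\frac{h_t}{\sqrt3}\,\mathbb E\|v_t\|\le\mathbb Eg(\theta_t)-\mathbb Eg(\theta_{t+1})+Ld\,h_t\Big(\epsilon+\frac{h_t}2\Big).\tag{8}
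$$

Sum over $t=1,\dots,T$. The values of $g$ telescope to at most $\Delta$, and dividing by $\sum_th_t/\sqrt3$ gives (6). For the stated parameters, $\sum_th_t=\Theta(\sqrt{T/d})$, $d\sum_th_t^2=\Theta(1)$ and $d\epsilon=O(\sqrt{d/T})$. ∎

### A.3 Proof of the supplementary result

The idea is that $\langle v,u\rangle u_l$ is skewed unless $v_l=0$, and a small Taylor remainder cannot cancel a large skew. The skewness of a product of correlated Gaussians is classical (Craig, 1936).

**Proof of Theorem 3.2.** We may assume $v=\nabla g(\theta)\ne0$. Fix a coordinate $l$ and let $r=D_\theta(u)-\langle v,u\rangle$, so that $|r|\le\frac{L\epsilon}2\|u\|^2$. The $l$th coordinate of the noise is $N=Y+W$, where

$$
Y=\langle v,u\rangle u_l-v_l,\qquad W=ru_l-\mathbb E[ru_l].
$$

Since $9!!<2^{10}$, Lemma 1 gives $\|\langle w,u\rangle\|_{L^p}\le2\|w\|$ for $1\le p\le10$. Hölder's inequality then gives

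$$
\|Y\|_{L^3}\le5\|v\|,\qquad\|W\|_{L^3}\le L\epsilon\sum_{k=1}^d\|u_k^2u_l\|_{L^3}\le8L\epsilon d.
$$

By symmetry, the positive and negative parts of $N$ have equal $L^3$ norms. Taking either part is a 1-Lipschitz operation, so the $L^3$ norms of $Y^+$ and $Y^-$ differ by at most $2\|W\|_{L^3}$. Hence

$$
|\mathbb EY^3|=\big|\|Y^+\|_{L^3}^3-\|Y^-\|_{L^3}^3\big|\le6\|Y\|_{L^3}^2\|W\|_{L^3}\le1200\,\|v\|^2L\epsilon d.\tag{9}
$$

On the other hand, $Y=v_l(u_l^2-1)+u_l\sum_{k\ne l}v_ku_k$. The law of $u$ is invariant under permutations and sign changes of the coordinates, so

$$
\mathbb EY^3=v_l\big(\alpha v_l^2+3\beta(\|v\|^2-v_l^2)\big),\qquad\alpha=\mathbb E(u_1^2-1)^3,\quad\beta=\mathbb E[(u_1^2-1)u_1^2u_2^2].
$$

The term with $\beta$ is absent when $d=1$. The pair $(\alpha,\beta)$ equals $(8,2)$ for the Gaussian law and $(16/35,4/5)$ for the cube. For the sphere, dividing the Gaussian moments of degrees four and six by $\mathbb E\rho^4=(d+2)/d$ and $\mathbb E\rho^6=(d+2)(d+4)/d^2$ gives

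$$
\alpha=\frac{8(d-1)(d-2)}{(d+2)(d+4)},\qquad\beta=\frac{2d(d-2)}{(d+2)(d+4)}.
$$

These increase for $d\ge3$, starting from $(16/35,6/35)$. Except for the sphere with $d=2$, we therefore have $|\mathbb EY^3|\ge\frac{16}{35}|v_l|\|v\|^2$. By (9), $|v_l|\le2625\,L\epsilon d$ for every $l$, which proves the claim.

Only the sphere with $d=2$ needs unimodality. Write $u=\sqrt2(\cos\phi,\sin\phi)$ and take $l=1$. Then $Y=v_1\cos2\phi+v_2\sin2\phi$, so $\|Y\|_{L^1}=2\|v\|/\pi$ and $\|Y\|_{L^2}=\|v\|/\sqrt2$. Khintchine's theorem states that a variable unimodal about zero has the law of $UZ$, with $U$ uniform on $[0,1]$ and independent of $Z$ (Feller, 1971, Section V.9). Consequently $\|N\|_{L^1}=\frac12\|Z\|_{L^1}\le\frac12\|Z\|_{L^2}=\frac{\sqrt3}2\|N\|_{L^2}$. Substituting $N=Y+W$ gives

$$
\Big(\frac2\pi-\sqrt{\frac38}\Big)\|v\|\le2\|W\|_{L^3}\le16L\epsilon d.
$$

The constant on the left exceeds $1/50$, so $\|v\|\le800\,L\epsilon d$. ∎
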